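\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE Turning Heavy-Tailed Rollouts into Gaussian Rollouts:\\
A Reduction for System Identification of\\ Partially Observed LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of a partially observed linear time-invariant (LTI) system from $N$ rollouts driven by Gaussian inputs, when the noise has an unknown, heavy-tailed law. Earlier work recovers particular Gaussian-noise error bounds in this setting. We show that one can recover the Gaussian \emph{experiment} itself. For every $\eta>0$, a randomized algorithm converts $N$ rollouts with finite-variance noise into $(1-\eta)N$ rollouts with the same Markov parameters and Gaussian noise of no larger covariance. If a bound on the covariance is known up to scale, the error in total variation is exponentially small in $N$, and $N$ need only be linear in the dimensions. With no such knowledge, a quadratic number of rollouts suffices. Gaussian-noise guarantees therefore transfer with their leading constants, for every loss, model class and non-negligible confidence level at once. The underlying estimator has a Gaussian error, with a covariance that it reports, under \emph{any} noise that is independent of the inputs. We prove that the conversion rate and the exponential order of the error are optimal, and that no such conversion exists for mean estimation under finite variance.
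\end{abstract}

\section{Introduction}
Much of the finite-sample theory of system identification is written for Gaussian noise. The assumption gives more than light tails. It gives estimators with known laws, and hence calibrated confidence regions, tests, sharp constants, and bounds in whichever norm a controller requires. Under heavy-tailed noise, each of these has so far needed its own estimator and its own proof. The \textbf{goal} of this paper is \emph{to obtain them all from a single reduction}.

We work with the LTI model
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t,
\end{equation}
and wish to learn its first $T$ Markov parameters
\[
G=\begin{bmatrix}G_0&G_1&\cdots&G_{T-1}\end{bmatrix}=\begin{bmatrix}D&CB&\cdots&CA^{T-2}B\end{bmatrix}
\]
from $N$ rollouts. Kanakeri and Mitra \cite{KM} asked whether light-tailed guarantees survive when the noise has only two moments. By boosting least-squares estimates with a geometric median, they recovered a logarithmic dependence on the failure probability in one error bound, at the cost of extra dimension factors. They also observed that an excitation input lets one weaken the assumptions on the noise.

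We take up the strongest form of their question: \emph{can everything that is learnable about $G$ from Gaussian rollouts with a given noise covariance be learned from essentially as many heavy-tailed rollouts?} The answer is yes, and the random input is what makes it so. Our contributions are the following.

$\bullet$ \textbf{Problem Formulation:} We pose robust identification as the task of simulating Gaussian data in total variation, uniformly over all systems and all noise laws with bounded covariance. The noise may be skewed or discrete, and the system may be unstable.

$\bullet$ \textbf{Gaussianization Algorithm:} We regress the outputs on the true inputs together with many \emph{dummy} inputs that were never applied. The estimation error is rotationally symmetric, and its dummy part is observed. We use that part to design additional noise whose sum with the unobserved part is Gaussian.

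$\bullet$ \textbf{Finite Sample Analysis:} Theorem~\ref{thm:main} shows that the resulting error is Gaussian up to $e^{-\Omega(N)}$ in total variation, with no moment assumption. Under finite variance, its covariance is within a factor $1+\eta$ of the Gaussian benchmark. The main technical step is to show that a certain deconvolution of a Gaussian matrix is almost a probability law, even when both dimensions are proportional to $N$. Proposition~\ref{prop:lower} gives the corresponding lower bounds.

\textbf{Related Work.} Markov parameters were estimated under Gaussian noise in \cite{OO,ZL}; see \cite{survey} for a survey. Heavy tails are treated for multiple rollouts in \cite{KM0,KM}, and for a single trajectory, with more than two moments, in \cite{BLMY,YS}. These works bound a norm of the error and do not determine its law. Finite-sample confidence sets are available for symmetric noise \cite{SPS} and, through input randomization, for arbitrary noise \cite{CW}. They do not provide a Gaussian statistic. In robust statistics, \cite{LM,BM} obtain Gaussian-type bounds in general norms up to constants, with estimators built for the given norm.

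The comparison of experiments in total variation is due to Le Cam \cite{LC}. Asymptotic equivalence with Gaussian regression is known for a specified, regular noise law \cite{GN}. The closest work in aim is that of Lou, Bresler and Pananjady \cite{LBP}, who convert specific known location families into Gaussian ones. We share their strategy of finding an exact signed kernel and discarding its negative part. To our knowledge, no earlier reduction is uniform over unknown finite-variance noise with exponentially small error.

Several ingredients are borrowed. Dummy regressors appear in variable selection \cite{WBS}, and rotational symmetry of regression errors under Gaussian design is used in \cite{EK}. Cancelling real noise with imaginary noise is a device from unbiased estimation \cite{SND}. Our trimming step combines iterated trimming \cite{BJK}, leverage reweighting \cite{Cohen}, and the barrier method \cite{BSS,SV,CSV}.

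\textbf{Notation:} We write $[N]=\{1,\dots,N\}$, and $\norm\cdot$ and $\norm\cdot_F$ for the spectral and Frobenius norms. The columns of $M$ indexed by $I$ form $M_I$. A standard Gaussian matrix, real or complex, has i.i.d.\ entries with $\E|\gamma|^2=1$. For complex matrices, $\ip M{M'}=2\,\mathrm{Re}\tr(M^*M')$. Thus a standard complex Gaussian $\Gamma$, whose density we call $\varphi$, satisfies $\E e^{\ii\ip\Omega\Gamma}=e^{-\norm\Omega_F^2}$. For a real matrix $M=[M_1\ M_2]$ split into equal halves, $M_{\Cx}=M_1+\ii M_2$. The letters $c,c_0,c_1$ and the constants in $O(\cdot)$ are universal, and $c$ may change between lines.

\section{Problem Formulation}
In \eqref{eq:sys}, let $x_t\in\R^n$, $u_t\in\R^m$ and $y_t\in\R^p$. The matrices $A,B,C,D$ are unknown and unrestricted.

\subsection{Data collection}
We observe $N$ rollouts of length $T$. As in \cite{ZL}, the inputs are i.i.d.\ $\mathcal N(0,\sigma_u^2I_m)$. Set $q=pT$ and $d=mT$, and stack the outputs and the inputs of each rollout into columns. Then
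\begin{equation}\label{eq:reg}
Y=\Theta U+E,\qquad Y\in\R^{q\times N},\quad U\in\R^{d\times N}.
\end{equation}
Here $\Theta=\Theta(G)$ is block lower-triangular Toeplitz, with $(t,s)$ block $G_{t-s}$. The column $e_i$ of $E$ is the response to the noise and the initial state in rollout $i$.

\textbf{Assumption 1.} The matrix $E$ is independent of $U$.

\textbf{Assumption 2.} There is $\Sigma\succ0$ with $\E[e_ie_i^\top\mid e_1,\dots,e_{i-1}]\preceq\Sigma$ for all $i\in[N]$.

In \cite{KM}, $x_0=0$ and the noises are independent, centered and i.i.d., with covariances $\sigma_w^2I$ and $\sigma_v^2I$. With $F=[0\ \ C\ \ CA\ \cdots\ CA^{T-2}]$, this gives
\begin{equation}\label{eq:sigma}
\E e_ie_i^\top=\sigma_v^2I+\sigma_w^2\Theta(F)\Theta(F)^\top\preceq\sigma^2I,\qquad \sigma^2:=\sigma_v^2+T\sigma_w^2\norm F^2 .
\end{equation}

\begin{problem}[\textbf{Gaussianization}]
Given $(Y,U)$ and $\eta\in(0,1)$, compute $\hat\Theta$ and $\hat S\succeq0$ such that, up to a negligible error in total variation, the columns of $\hat\Theta-\Theta$ are i.i.d.\ $\mathcal N(0,\hat S)$ given $\hat S$, and $\hat S\preceq(1+\eta)\Sigma/(\sigma_u^2N)$.
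\end{problem}

Two features separate this problem from a central limit theorem.
\begin{enumerate}
\item To transfer a guarantee with failure probability $\delta$ from $O(\log(1/\delta))$ rollouts, the approximation error must be exponentially small in $N$. Under finite variance alone, the central limit theorem has no uniform rate.
\item The matrix $\Theta$ may have order $N^2$ entries, and we need their joint law.
\end{enumerate}

\section{Gaussianization Algorithm}\label{sec:alg}
For a small universal constant $c_0$, set
\[
\theta=c_0\eta,\quad r=\max(q,d),\quad \nu=\lfloor\theta^2N/5\rfloor,\quad \ell=2r+4\nu,\quad b=(1-\theta)\nu,\quad h=\theta^6N .
\]
All random draws below are independent of each other and of the data.

\textbf{Step 1: Dummy inputs.} Append $\ell-d$ rows of i.i.d.\ $\mathcal N(0,\sigma_u^2)$ entries to $U$, obtaining $\bar U\in\R^{\ell\times N}$. Then $Y=\bar\Theta\bar U+E$ with $\bar\Theta=[\Theta\ \ 0]$.

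\textbf{Step 2: Trimmed least squares.} Start from $I_0=[N]$. Given $I_j$, compute $\Theta_j=Y_{I_j}\bar U_{I_j}^\dagger$ and the residual $R_j=Y-\Theta_j\bar U$, with columns $z_1,\dots,z_N$. Choose $\omega\in[0,1]^N$ by one of two semidefinite programs, breaking ties by a fixed measurable function of $R_j$.
\begin{itemize}
\item \emph{Rule I} (a shape $\Sigma_0\succ0$ is supplied, for example $I_q$). Minimize $\lambda$ subject to $\sum_i\omega_iz_iz_i^\top\preceq\lambda\Sigma_0$ and $\sum_i(1-\omega_i)\le h$.
\item \emph{Rule II} (nothing is supplied). Maximize $\sum_i\omega_i$ subject to $\omega_iz_iz_i^\top\preceq\frac qh\sum_k\omega_kz_kz_k^\top$ for all $i$.
\end{itemize}
Put $I_{j+1}=\{i:\omega_i\ge1-\theta\}$, and stop once $\Theta_N$ has been computed.

\textbf{Step 3: Noise shaping.} Split $\Theta_N=[X\ \ W\ \ W']$ into blocks of $2r$, $2\nu$ and $2\nu$ columns. Let
\[
\hat S=\frac{1+5\theta}{2b}\,W'W'^\top,\qquad S=\frac1b\,W_{\Cx}W_{\Cx}^* .
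\]
Draw the matrix $\Xi$ of Section~\ref{sec:xi}, and let $\Xi_q$ be its first $q$ rows. Draw a standard complex Gaussian $\Gamma_0\in\Cx^{q\times r}$. If $S\preceq2\hat S$, define $\hat X\in\R^{q\times2r}$ by
\begin{equation}\label{eq:out}
\hat X_{\Cx}=X_{\Cx}+S^{1/2}\Xi_q+(2\hat S-S)^{1/2}\Gamma_0 .
\end{equation}
Otherwise set $\hat X=X$. Output $\hat S$ and the first $d$ columns $\hat\Theta$ of $\hat X$.

We make two comments on the algorithm.
\begin{enumerate}
\item It is not given a confidence level, a noise level, a norm, or the order $n$.
\item It solves $N$ semidefinite programs. Otherwise it uses polynomially many linear-algebra operations, one-dimensional integrals and draws from one-dimensional densities (Appendix~\ref{app:sample}). We work in exact real arithmetic and make no claim about bit complexity.
\end{enumerate}

\subsection{The shaping noise}\label{sec:xi}
Let $O$ be the top-left $r\times r$ corner of a Haar unitary matrix of size $\nu$. For $Z\in\Cx^{r\times r}$ define
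\begin{equation}\label{eq:kappa}
\kappa(Z)=\varphi(Z)\,\E\exp\big(b\norm O_F^2-\ii\sqrt b\,\ip ZO\big).
\end{equation}
This function is real because $O$ and $-O$ have the same law. Since $\int\varphi(Z)e^{\ii\ip{\Omega-\sqrt bO}Z}dZ=e^{-\norm{\Omega-\sqrt bO}_F^2}$, its Fourier transform is
\begin{equation}\label{eq:kappahat}
\hat\kappa(\Omega)=\int e^{\ii\ip\Omega Z}\kappa(Z)\,dZ=e^{-\norm\Omega_F^2}\,\E e^{\sqrt b\ip\Omega O}.
\end{equation}
In particular $\int\kappa=1$, but $\kappa$ may take negative values. Put
\begin{equation}\label{eq:rho}
k=\lfloor\theta^2\nu/32\rfloor,\qquad\rho=k/(2\sqrt\nu).
\end{equation}
Lemma~\ref{lem:pos} shows that $\kappa>0$ on $\{\norm Z\le\rho\}$. We let $\Xi$ have the density $\mu$ proportional to $\kappa(Z)\mathbf 1\{\norm Z\le\rho\}$. This law does not depend on the data.

\section{Finite Sample Analysis}
We state the main theorem and its consequences, then prove it, and finally turn to lower bounds.

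\begin{theorem}[\textbf{Gaussianization}]\label{thm:main}
Let $\eta\in(0,1)$ and $N\ge c_1\eta^{-9}(p+m)T$. Let $\Gamma\in\R^{q\times d}$ be a standard Gaussian matrix independent of $\hat S$.
\begin{enumerate}
\item[(a)] Under Assumption 1 alone, and with either rule,
\[
\TV\Big((\hat\Theta,\hat S),\ (\Theta+\hat S^{1/2}\Gamma,\hat S)\Big)\le\exp(-c\eta^6N).
\]
\item[(b)] Under Assumptions 1 and 2, with probability at least $1-\delta_N$,
\[
\hat S\preceq\frac{1+\eta}{\sigma_u^2N}\,\Sigma .
\]
For Rule I this holds with $\delta_N=\exp(-c\eta^8N)$, provided $\Sigma$ is a multiple, possibly unknown, of $\Sigma_0$. For Rule II it holds for every $\Sigma$ with $\delta_N=\exp(-c\eta^9N/(pT))$, provided also $N\ge c_1\eta^{-9}(pT)^2$.
\end{enumerate}
\end{theorem}

The proof does not use the Toeplitz form of $\Theta$. The theorem therefore holds for every multi-response regression \eqref{eq:reg} with Gaussian design.

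\begin{corollary}[\textbf{Gaussian rollouts}]\label{cor:sim}
In the setting of Theorem~\ref{thm:main}(b), let $\eta<1/2$ and $N'=\lfloor(1-2\eta)N\rfloor$. From the data one can compute a matrix $\hat\Sigma$ and $N'$ synthetic rollouts $(Y',U')$ with the following properties.
\begin{enumerate}
\item[(i)] Up to $2\delta_N$ in total variation, $Y'=\Theta U'+E'$, where, given $\hat\Sigma$, the entries of $U'$ are i.i.d.\ $\mathcal N(0,\sigma_u^2)$ and the columns of $E'$ are i.i.d.\ $\mathcal N(0,\hat\Sigma)$ and independent of $U'$.
\item[(ii)] $\hat\Sigma\preceq\Sigma$ with probability at least $1-\delta_N$.
\end{enumerate}
If $\Sigma$ is known, (i) can be achieved with $\hat\Sigma=\Sigma$ and error $3\delta_N$.
\end{corollary}

\begin{proof}
Let $\lambda=\sigma_u^2N/(1+\eta)$ and $\hat\Sigma=\lambda\hat S$. Draw a fresh $U'$. By Lemma~\ref{lem:gauss}, $\norm{U'}^2\le\lambda$ except with probability $e^{-c\eta^2N}\le\delta_N$. On this event, draw a standard Gaussian $\Gamma'\in\R^{q\times N'}$ and set
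\[
Y'=\hat\Theta U'+\hat S^{1/2}\Gamma'(\lambda I-U'^\top U')^{1/2}.
\]
Given $U'$, the rows of $\Gamma U'+\Gamma'(\lambda I-U'^\top U')^{1/2}$ are i.i.d.\ $\mathcal N(0,\lambda I)$. So (i) follows from Theorem~\ref{thm:main}(a), and (ii) is Theorem~\ref{thm:main}(b). If $\Sigma$ is known, add independent $\mathcal N(0,\Sigma-\hat\Sigma)$ noise to each column whenever $\hat\Sigma\preceq\Sigma$.
\end{proof}

Any estimator, test or controller-design procedure can now be run on $(Y',U')$. Its failure probability exceeds its Gaussian value by at most $3\delta_N$, whatever its criterion of success and whatever structure it assumes on $G$.

For estimation one can use $(\hat\Theta,\hat S)$ directly. Let $\hat G$ be the best linear unbiased estimator of $G$ in the model $\hat\Theta=\Theta(G)+\hat S^{1/2}\Gamma$. Let $\mathcal I$ be the Fisher information for $G$ in $N$ rollouts with Gaussian noise of known covariance $\Sigma$. This is the quadratic form $H\mapsto\sigma_u^2N\norm{\Sigma^{-1/2}\Theta(H)}_F^2$.

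\begin{corollary}[\textbf{Markov parameters in every norm}]\label{cor:markov}
In the setting of Theorem~\ref{thm:main}(b), let $Z_*\sim\mathcal N(0,\mathcal I^{-1})$. For every norm $\norm\cdot_\star$ and every $t>0$,
\[
\PP\big(\norm{\hat G-G}_\star>t\big)\le\PP\big(\sqrt{1+\eta}\,\norm{Z_*}_\star>t\big)+2\delta_N .
\]
\end{corollary}

\begin{proof}
In the Gaussian model, and on the event of Theorem~\ref{thm:main}(b), generalized least squares with weight $\Sigma^{-1}$ is linear and unbiased with covariance at most $(1+\eta)\mathcal I^{-1}$. By the Gauss--Markov theorem, the covariance of $\hat G$ is no larger. Anderson's inequality then compares the probabilities of symmetric convex sets.
\end{proof}

\textbf{Remark 1. (Comparison with previous work):} Take the noise model of \cite{KM}, Rule I with $\Sigma_0=I$, and $\Sigma=\sigma^2I$ from \eqref{eq:sigma}. The entries of $Z_*$ are then independent, with variance $\sigma^2/(\sigma_u^2N(T-j))$ in block $j$. Chevet's inequality and Gaussian concentration give, for every $\delta\in(0,1)$,
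\[
\norm{\hat G-G}\le\frac\sigma{\sigma_u}\sqrt{\frac{1+\eta}N}\Big(\sqrt p+\sqrt{m(1+\log T)}+\sqrt{2\log(1/\delta)}\Big)
\]
with probability at least $1-\delta-2\delta_N$. For fixed $\eta$, it suffices that $N\gtrsim(p+m)T+\log(1/\delta)$ to have $\delta_N\le\delta$. The bound in \cite{KM} has order
\[
\sigma_u^{-1}\big(\sigma_vT^{3/2}\sqrt{pm}+\sigma_w\norm FT^{5/2}\sqrt{nm}\big)\sqrt{p\log(1/\delta)/N}
\]
for $N\gtrsim(mT)^2\log(1/\delta)$. That result allows non-Gaussian inputs, which ours does not. Corollary~\ref{cor:markov} applies equally, with the same $\hat G$, to the $\mathcal H_\infty$, Hankel and $\ell_1$ norms of the truncated impulse response.

\textbf{Remark 2. (Uncertainty quantification without moments):} By Theorem~\ref{thm:main}(a), any confidence region computed from the Gaussian model has its nominal coverage up to $e^{-c\eta^6N}$. This remains true for biased, dependent or infinite-variance noise. Assumption 2 is needed only to guarantee that the region is small.

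\medskip
\textbf{Proof of Theorem~\ref{thm:main}:} By rescaling, assume $\sigma_u=1$. We choose $c_0$ small and then $c_1$ large, so that
\begin{equation}\label{eq:params}
r\le\theta^9N/16,\qquad r\le\theta^6\nu,\qquad\theta^2N/2\le\ell\le\theta^2N .
\end{equation}
Write the error of Step 2 as $\Delta=\Theta_N-\bar\Theta=[\tilde X\ \ W\ \ W']$, and let $H=[\tilde X_{\Cx}\ \ W_{\Cx}]\in\Cx^{q\times(r+\nu)}$. The blocks $W$ and $W'$ are observed, while $\tilde X$ is not. The next three lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[\textbf{Symmetry of the error}]\label{lem:sym}
Under Assumption 1, $\Delta Q$ has the same law as $\Delta$ for every orthogonal $Q\in\R^{\ell\times\ell}$. Moreover, with probability at least $1-e^{-c\theta^4N}$,
\begin{equation}\label{eq:blocks}
HH^*\preceq2b\hat S\qquad\text{and}\qquad\hat S\preceq(1+O(\theta))\,\Delta\Delta^\top/\ell .
\end{equation}
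\end{lemma}

\begin{lemma}[\textbf{Size of the error}]\label{lem:acc}
In the setting of Theorem~\ref{thm:main}(b), $\Delta\Delta^\top\preceq(1+O(\theta))(\ell/N)\Sigma$, except with probability $e^{-c\theta^8N}$ under Rule I and $e^{-c\theta^9N/q}$ under Rule II.
\end{lemma}

\begin{lemma}[\textbf{Near-positivity}]\label{lem:pos}
If $\theta$ is sufficiently small and $r\le\theta^6\nu$, then $\kappa(Z)>0$ whenever $\norm Z\le\rho$, and $\int|\mu-\kappa|\le e^{-c\theta^4\nu}$.
\end{lemma}

The fourth lemma shows that Step 3 erases all information about the error except an upper bound on its size.

\begin{lemma}[\textbf{From symmetric to Gaussian}]\label{lem:shape}
Fix $M\in\Cx^{q\times(r+\nu)}$ and $V\succeq MM^*/b$. Let $[H_1\ \ H_2]=MQ$, where $Q$ is Haar unitary and $H_1$ has $r$ columns. Put $S=H_2H_2^*/b$. Then
\[
\TV\Big(H_1+S^{1/2}\Xi_q+(V-S)^{1/2}\Gamma_0,\ \ V^{1/2}\Gamma_0\Big)\le e^{-c\theta^4\nu}.
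\]
\end{lemma}

\begin{proof}
Note that $S\preceq MM^*/b\preceq V$ always. Replace the density $\mu$ of $\Xi$ by $\kappa$. The law of the sum becomes a finite signed measure, and by Lemma~\ref{lem:pos} it moves by at most $e^{-c\theta^4\nu}$ in variation norm. We show that this signed measure is exactly the law of $V^{1/2}\Gamma_0$.

By \eqref{eq:kappahat}, its Fourier transform at $\Omega\in\Cx^{q\times r}$ equals
\[
e^{-\tr\Omega^*V\Omega}\ \E\exp\Big(\ii\ip\Omega{H_1}+\ip\Omega{(H_2H_2^*)^{1/2}O_q}\Big),
\]
where $O_q$ consists of the first $q$ rows of an independent copy of $O$. Let $Q'$ be an independent Haar unitary of size $\nu$. By polar decomposition, given $(H_1,H_2)$, the matrix $(H_2H_2^*)^{1/2}O_q$ has the law of the first $r$ columns of $H_2Q'$. Also $(H_1,H_2Q')$ has the law of $(H_1,H_2)$. Hence the expectation equals $\E e^\zeta$, where
\[
\zeta=\ip\Omega{H_3}+\ii\ip\Omega{H_1}
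\]
and $H_3$ consists of the first $r$ columns of $H_2$.

The map $(H_3,H_1)\mapsto(H_3\cos\alpha-H_1\sin\alpha,\ H_3\sin\alpha+H_1\cos\alpha)$ is a right multiplication by a unitary matrix, so it preserves the law of $MQ$. It sends $\zeta$ to $e^{\ii\alpha}\zeta$. Since $\zeta$ is bounded, it follows that $\E\zeta^j=0$ for all $j\ge1$, and so $\E e^\zeta=1$. The Fourier transform is therefore $e^{-\tr\Omega^*V\Omega}$, as required.
\end{proof}

We can now finish the proof of the theorem. Right multiplication of $H$ by a unitary matrix corresponds to right multiplication of $[\tilde X\ \ W]$ by an orthogonal one. By Lemma~\ref{lem:sym}, $(H,W')$ thus has the law of $(HQ,W')$, with $Q$ an independent Haar unitary. Use the second representation and condition on $(H,W')$. When $HH^*\preceq2b\hat S$, Lemma~\ref{lem:shape} applies with $M=H$ and $V=2\hat S$. It shows that the error in \eqref{eq:out} is within $e^{-c\theta^4\nu}$ of $(2\hat S)^{1/2}\Gamma_0$.

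Since $\hat S$ is real, the real and imaginary parts of this matrix together have i.i.d.\ $\mathcal N(0,\hat S)$ columns. Adding the failure probability of \eqref{eq:blocks} proves (a). The second half of \eqref{eq:blocks} and Lemma~\ref{lem:acc} give $\hat S\preceq(1+O(\theta))\Sigma/N$, which proves (b) for small $c_0$. \qed

\medskip
We turn to optimality. Let $m=p=T=1$ and $\sigma_u=1$, so that $y_i=\Theta u_i+e_i$. Let $\epsilon_N(K)$ be the infimum, over randomized procedures, of the worst-case total variation distance between the output and $\mathcal N(\Theta,K/N)$. The worst case is over all $\Theta\in\R$ and all centered i.i.d.\ noises of variance at most one. Adding Gaussian noise to $\hat\Theta$ in Theorem~\ref{thm:main} gives $\epsilon_N(1+\eta)\le2e^{-c\eta^8N}$ for $N\ge2c_1\eta^{-9}$. Write $\Phi$ for the standard normal distribution function.

\begin{proposition}[\textbf{Limits of Gaussianization}]\label{prop:lower}
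For every $N\ge1$:
\begin{enumerate}
\item[(i)] if $K<1$, then $\epsilon_N(K)\ge\Phi(1/(2\sqrt K))-\Phi(1/2)>0$;
\item[(ii)] if $K\le2$, then $\epsilon_N(K)\ge e^{-7N}$;
\item[(iii)] if the inputs are replaced by $u_i\equiv1$, then $\epsilon_N(K)\ge1/(72K)$ for every $K\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider two instances whose data are at distance $a$ and whose targets are at distance $a'$. Processing cannot increase total variation, so $2\epsilon_N(K)\ge a'-a$.

(i) Take standard Gaussian noise and $\Theta\in\{0,N^{-1/2}\}$. By concavity, $a=2\E\Phi(\norm U/(2\sqrt N))-1\le2\Phi(1/2)-1$. Also $a'=2\Phi(1/(2\sqrt K))-1$.

(ii) Take $\Theta\in\{0,12\}$, and let the noise be $\mathcal N(0,144)$ with probability $1/144$ and zero otherwise. Keep only the event that all $N$ noises are Gaussian. By convexity, $1-a\ge144^{-N}\cdot2\Phi(-\sqrt N/2)\ge e^{-6N}$. Also $1-a'=2\Phi(-6\sqrt{N/K})\le e^{-9N}$.

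(iii) Let $\tau=1/(36KN)$. Compare $y_i\equiv0$ with $y_i=\tau^{-1/2}\mathrm{Bernoulli}(\tau)$, which has mean $\sqrt\tau$ and variance at most one. Then $a\le N\tau=1/(36K)$, while $a'=2\Phi(1/(12K))-1\ge1/(18K)$.
\end{proof}

\textbf{Remark 3. (Role of the input sequence):} Part (iii) concerns ordinary mean estimation. There, no fixed inflation of the variance makes the error tend to zero. Theorem~\ref{thm:main} therefore has no counterpart in finite-variance mean estimation, and it depends on the learner's freedom to excite the system.

\section{Conclusion and Future Work}
Under Gaussian excitation, $N$ rollouts with finite-variance noise can simulate $(1-\eta)N$ rollouts with Gaussian noise, up to an exponentially small error. Identification guarantees for Gaussian noise thus carry over with their leading constants.

The reduction preserves the information in the input--output map. It does not reproduce the information about $(A,C)$ carried by the covariance of Gaussian process noise. No reduction can, because a noise with prescribed covariance may vanish on the whole dataset with probability arbitrarily close to one.

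We have not optimized the powers of $\eta$, and our constants are far from practical. We do not know whether the quadratic requirement of Rule II is necessary. Extensions to non-Gaussian inputs and to data collected in closed loop also remain open.

\appendix
\section{Preliminary results}
The first two lemmas collect known facts.

\begin{lemma}[\textbf{Gaussian matrices}]\label{lem:gauss}
Let $\Gamma$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$. In the real case, each of $\norm\Gamma\le\sqrt{n_2}+\sqrt{n_1}+t$ and $\sigma_{\min}(\Gamma)\ge\sqrt{n_2}-\sqrt{n_1}-t$ fails with probability at most $e^{-t^2/2}$. In the real and complex cases, if $n_1\le c\theta^2n_2$, then $\norm{\Gamma\Gamma^*/n_2-I}\le\theta$ except with probability $2e^{-c\theta^2n_2}$.
\end{lemma}
See \cite[Corollary 5.35 and Theorem 5.39]{Ver}. The net argument for the last claim is the same over $\Cx$.

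Let $\mathcal V(t)=\prod_{i<j}(t_j-t_i)$. For an integer $a\ge0$, let
\[
\psi_a(y)=\sum_{j\ge0}\frac{(-y)^j}{j!\,(j+a)!}=y^{-a/2}J_a(2\sqrt y).
\]
The first positive zero of the Bessel function $J_a$ exceeds $a$ \cite[\S15.3]{Wat}. So $\psi_a(y)>0$ for $0\le y\le a^2/4$.

\begin{lemma}[\textbf{Unitary matrices}]\label{lem:unitary}
\leavevmode
\begin{enumerate}
\item[(i)] Let $s\le r$ and $r+s\le\nu'$. The squared singular values of the $r\times s$ corner of a Haar unitary of size $\nu'$ have density proportional to $\mathcal V(t)^2\prod_it_i^{r-s}(1-t_i)^{\nu'-r-s}$ on $[0,1]^s$.
\item[(ii)] Let $M,M'\in\Cx^{s\times(s+a)}$ have squared singular values $x$ and $t$. For independent Haar unitaries $Q,Q'$,
\[
\Psi_a(x,t):=\E e^{\ii\ip M{QM'Q'}}=c_{s,a}\frac{\det[\psi_a(x_it_j)]_{i,j\le s}}{\mathcal V(x)\mathcal V(t)},
\]
where $c_{s,a}$ is a nonzero real constant and $c_{1,a}=a!$.
\end{enumerate}
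\end{lemma}
For (i), see \cite[\S3.8]{For}. Part (ii) is the Berezin--Karpelevich integral; see \cite{JSV}. We also use Andr\'eief's identity,
\[
\det\Big[\int_0^1f_ig_l\Big]_{i,l}=\int_{0<t_1<\dots<t_s<1}\det[f_i(t_j)]\det[g_l(t_j)]\,dt .
\]

The next fact is from \cite{Cohen}. We include a proof.

\begin{lemma}[\textbf{Few rollouts are trimmed}]\label{lem:lev}
Under either rule, $\sum_i(1-\omega_i)\le h$. Hence $|I_j|\ge N-\theta^5N$ for all $j$.
\end{lemma}
\begin{proof}
Only Rule II needs an argument. In its constraints, replace $M=\sum_k\omega_kz_kz_k^\top$ by $M+\epsilon I$. They then read $\omega_iz_i^\top(M+\epsilon I)^{-1}z_i\le q/h$. Raising $\omega_i$ relaxes every constraint but the $i$-th, so at a maximizer the $i$-th is tight whenever $\omega_i<1$. The left-hand sides sum to at most $q$, so at most $h$ weights are below one. A limit point as $\epsilon\to0$ is feasible for Rule II and has $\sum_i\omega_i\ge N-h$.
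\end{proof}

The last preliminary is a sharp-constant version of a trimming bound in \cite{CSV}, proved with the random barrier of \cite{SV}.

\begin{lemma}[\textbf{A well-behaved set of rollouts}]\label{lem:noise}
Suppose Assumption 2 holds with $\Sigma=I_q$. Let $\theta\le1/3$ and $k_0\ge16q/\theta^2$. With probability at least $1-2e^{-\theta^2k_0/24}$, there is $\mathcal G\subseteq[N]$ with $|\mathcal G|\ge N-k_0$ and $\norm{E_{\mathcal G}}^2\le(1+6\theta)N$.
\end{lemma}
\begin{proof}
We process the $e_i$ in order. We maintain the sum $P$ of $e_ie_i^\top$ over accepted indices, and a number $u$ such that
\[
P\prec uI,\qquad\tr(uI-P)^{-1}\le q/(\theta N).
\]
Initially $P=0$ and $u=\theta N$. At step $i$, let
\[
L=(uI-P)^{-1},\qquad\beta_i=e_i^\top L^2e_i/\tr L^2,\qquad\Lambda=8N/k_0 .
\]
Accept $i$ if $e_i^\top Le_i\le\theta$ and $\beta_i\le\Lambda$. In that case add $e_ie_i^\top$ to $P$, and add $\tau=\beta_i(1+\theta)/(1-\theta)$ to $u$.

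We check that acceptance preserves the two conditions. Let $L'=((u+\tau)I-P)^{-1}$, with the old $P$ and $u$. Since $\tau\norm L\le2\Lambda q/(\theta N)\le\theta$, the commuting matrices $L,L'$ satisfy $L/(1+\theta)\preceq L'\preceq L$. In particular $e_i^\top L'e_i\le\theta<1$, which gives the first condition. Moving $u$ lowers the trace by
\[
\tr L-\tr L'=\tau\tr(LL')\ge\beta_i\tr L^2/(1-\theta).
\]
By the Sherman--Morrison formula, adding $e_ie_i^\top$ raises it by $e_i^\top L'^2e_i/(1-e_i^\top L'e_i)\le\beta_i\tr L^2/(1-\theta)$. This gives the second condition.

By Markov's inequality, step $i$ is rejected with conditional probability at most $q/(\theta^2N)+1/\Lambda\le k_0/(4N)$. The Chernoff bound, applied conditionally, shows that more than $k_0$ rejections occur with probability at most $e^{-k_0/2}$. The variables $\min(\beta_i,\Lambda)$ lie in $[0,\Lambda]$ and have conditional mean at most one. Their sum exceeds $(1+\theta)N$ with probability at most $e^{-\theta^2N/(3\Lambda)}=e^{-\theta^2k_0/24}$. Outside these two events, the final $u$ is at most $\theta N+(1+\theta)^2N/(1-\theta)\le(1+6\theta)N$. Take $\mathcal G$ to be the accepted set.
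\end{proof}

\section{Proofs of Lemmas \ref{lem:sym}--\ref{lem:pos}}\label{app:proofs}
By Lemma~\ref{lem:lev}, $|I_j|\ge\ell$. So, almost surely,
\begin{equation}\label{eq:err}
\Delta_j:=\Theta_j-\bar\Theta=E_{I_j}\bar U_{I_j}^\top(\bar U_{I_j}\bar U_{I_j}^\top)^{-1},\qquad R_j=E-\Delta_j\bar U .
\end{equation}

\subsection{Proof of Lemma \ref{lem:sym}}
Fix $E$ and replace $\bar U$ by $Q^\top\bar U$, which has the same law. By \eqref{eq:err} and induction on $j$, the set $I_j$ and the residual $R_j$ are unchanged, and $\Delta_j$ becomes $\Delta_jQ$. This proves the first claim.

It follows that $\Delta$ has the law of $L\Gamma$, where $\Gamma\in\R^{q\times\ell}$ is an independent standard Gaussian matrix and $L=(\Delta\Delta^\top)^{1/2}(\Gamma\Gamma^\top)^{-1/2}$. Apply Lemma~\ref{lem:gauss} to $\Gamma$, to its last $2\nu$ columns, and to the complex $q\times(r+\nu)$ matrix formed from its other columns. In this representation, except with probability $6e^{-c\theta^2\nu}$,
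\begin{gather*}
\Delta\Delta^\top\succeq(1-\theta)\ell\,LL^\top,\qquad HH^*\preceq2(1+\theta)(r+\nu)LL^\top,\\
2(1-\theta)\nu\,LL^\top\preceq W'W'^\top\preceq2(1+\theta)\nu\,LL^\top .
\end{gather*}
Since $r\le\theta\nu$ and $(1+\theta)^2/(1-\theta)\le1+5\theta$, these imply \eqref{eq:blocks}. \qed

\subsection{Proof of Lemma \ref{lem:acc}}
Multiply $E$, $\Delta_j$ and $R_j$ on the left by $\Sigma^{-1/2}$, and keep their names. Equation \eqref{eq:err} and the constraints of Rule II are unchanged. Rule I now minimizes $\norm{\sum_i\omega_iz_iz_i^\top}$, and Assumption 2 holds with $\Sigma=I$. We must show $\norm{\Delta_N}\le(1+O(\theta))\sqrt{\ell/N}$.

\emph{The inputs.} At most $(e/\theta^5)^{\theta^5N}\le e^{\theta^4N}$ sets $I$ have $|I|\ge N-\theta^5N$. Given $E$, the matrix $E_I\bar U_I^\top$ has the law of $(E_IE_I^\top)^{1/2}$ times a standard $q\times\ell$ Gaussian. Apply Lemma~\ref{lem:gauss} with $t=2\theta^2\sqrt N$, and take a union bound. Except with probability $3e^{-\theta^4N}$, we have $\norm{\bar U}\le2\sqrt N$ and, for all such $I$,
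\[
\sigma_{\min}(\bar U_I)\ge(1-O(\theta))\sqrt N,\qquad\norm{E_I\bar U_I^\top}\le(1+O(\theta))\sqrt\ell\,\norm{E_I}.
\]
Here we used \eqref{eq:params}. Writing $\chi_j=\norm{E_{I_j}}$, we obtain from \eqref{eq:err}
\begin{equation}\label{eq:step}
\norm{\Delta_j}\le(1+O(\theta))\frac{\sqrt\ell}N\chi_j,\qquad\norm{R_j-E}\le3\theta\chi_j .
\end{equation}

\emph{The weights.} Apply Lemma~\ref{lem:noise} with $k_0=h$ under Rule I and $k_0=\theta h/q$ under Rule II. The hypotheses on $N$ give $k_0\ge16q/\theta^2$. The failure probabilities are $2e^{-\theta^8N/24}$ and $2e^{-\theta^9N/(24q)}$, respectively.

Let $M=\sum_i\omega_iz_iz_i^\top$ at iteration $j$. Under Rule I the indicator of $\mathcal G$ is feasible, so $\norm M\le\norm{(R_j)_{\mathcal G}}^2$. Under Rule II the indices outside $\mathcal G$ contribute at most $k_0(q/h)M=\theta M$ to $M$, so $(1-\theta)\norm M\le\norm{(R_j)_{\mathcal G}}^2$. Since $\omega_i\ge1-\theta$ on $I_{j+1}$, in both cases
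\[
\norm{(R_j)_{I_{j+1}}}\le\norm{(R_j)_{\mathcal G}}/(1-\theta).
\]

\emph{Contraction.} Combining this with \eqref{eq:step} gives
\[
\chi_{j+1}\le\norm{E_{\mathcal G}}/(1-\theta)+7\theta\chi_j .
\]
Since $\E\norm E_F^2\le qN$, we have $\chi_0\le e^N\sqrt N$ except with probability $qe^{-2N}$. For $7\theta\le e^{-2}$, iterating $N$ times yields $\chi_N\le(1+O(\theta))\sqrt N$. The first bound in \eqref{eq:step} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:pos}}
The integrand in \eqref{eq:kappa} typically has size exponential in $r^2$, whereas the Gaussian probability of $\{\norm Z>\rho\}$ is only exponentially small in $\nu$. So taking absolute values inside the expectation is too lossy. We instead prove exact positivity on the ball, and then control the outside one column at a time.

For $1\le s\le r$, define $\kappa_s$ on $\Cx^{r\times s}$ by \eqref{eq:kappa}, with $O$ the $r\times s$ corner of a Haar unitary of size $\nu_s=\nu-r+s$. Then $\kappa_r=\kappa$. Each $\kappa_s$ satisfies \eqref{eq:kappahat} and is invariant under left and right unitary multiplication. With $k$ as in \eqref{eq:rho}, put
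\[
\beta=\nu-2r,\qquad g(t)=e^{bt}(1-t)^\beta,\qquad f_l=(-d/dt)^k\big(t^lg(t)\big).
\]
For small $\theta$ we have $r\le k\le\beta$ and $\rho^2\ge2^{-14}\theta^4\nu$.

\medskip
\textbf{Claim 1.} \emph{Let $a\ge1$, and let $M\in\Cx^{s\times(s+a)}$ satisfy $2\norm M\le a$. If $P$ is uniform among $s\times(s+a)$ matrices with orthonormal rows, then $\E e^{\ii\ip MP}>0$.}

We use induction on $s$, the case $s=0$ being trivial. By invariance, assume $M=[\diag(m_1,\dots,m_s)\ \ 0]$ with $m_i\ge0$. Let $\xi$ be the first row of $P$, and let $M'$ and $P'$ be the remaining rows of $M$ and $P$.

Given $\xi$, the rows of $P'$ form a uniform orthonormal system in $\xi^\perp\cong\Cx^{s-1+a}$. The induction hypothesis, applied to $M'(I-\xi^*\xi)$, shows that $w(\xi)=\E[e^{\ii\ip{M'}{P'}}\mid\xi]$ is positive. By invariance, $w(\xi)$ depends only on the Gram matrix $M'M'^*-(M'\xi^*)(M'\xi^*)^*$, and hence only on $\xi_2,\dots,\xi_s$.

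Given these coordinates, the other $a+1$ coordinates of $\xi$ are uniform on a sphere of some radius $\varrho\le1$. The one-row case of Lemma~\ref{lem:unitary}(ii) gives
\[
\E e^{\ii\ip MP}=\E\big[w(\xi)\,a!\,\psi_a(m_1^2\varrho^2)\big]>0 .
\]
This proves the claim. Conditioning on $Q$ in Lemma~\ref{lem:unitary}(ii), we deduce that
\begin{equation}\label{eq:Psi}
\Psi_a(x,t)>0\qquad\text{for }x\in[0,a^2/4]^s,\ t\in[0,1]^s .
\end{equation}

\textbf{Claim 2.} \emph{The determinant $\det[f_l(t_j)]_{0\le l<s,\,1\le j\le s}$ has a constant nonzero sign on the simplex $0<t_1<\dots<t_s<1$.}

The simplex is connected. So it suffices to show that a nontrivial combination $f$ of $f_0,\dots,f_{s-1}$ has at most $s-1$ zeros in $(0,1)$. Put $y=b(1-t)$ and $\gamma=\beta-k$. For some nonzero polynomial $P_0$ of degree less than $s$,
\[
f=(d/dy)^k\big(P_0(y)y^\beta e^{-y}\big)=P_1(y)\,y^\gamma e^{-y},
\]
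where $P_1$ is a nonzero polynomial of degree at most $s-1+k$. Integration by parts shows that $P_1$ is orthogonal to all polynomials of degree less than $k$, for the weight $y^\gamma e^{-y}$ on $(0,\infty)$.

Consider the Gauss quadrature for this weight with $K=r+k\le\theta^2\nu/16$ nodes. It has positive weights and is exact up to degree $2K-1$. Its nodes are the eigenvalues of the Laguerre Jacobi matrix, which has diagonal entries $2i+\gamma+1$ for $0\le i<K$ and off-diagonal entries $\sqrt{i(i+\gamma)}$ for $1\le i<K$. By Gershgorin's theorem, every node exceeds
\[
\nu-2K-2\sqrt{K\nu}\ge\nu-4\sqrt{K\nu}\ge b .
\]

Suppose $P_1$ had fewer than $k$ sign changes in $(b,\infty)$. Let $\Pi$ be the monic polynomial with simple roots at those points. Then $P_1\Pi$ has one sign on $(b,\infty)$, has degree at most $2K-1$, and integrates to zero. So it vanishes at every node. The roots of $\Pi$ are roots of $P_1$, so $P_1$ has $K>\deg P_1$ roots, a contradiction. Hence $P_1$ has at least $k$ roots in $(b,\infty)$, and at most $s-1$ in $(0,b)$. This proves the claim.

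\medskip
\textbf{Claim 3.} \emph{$\kappa_s(Z)>0$ whenever $\norm Z\le\rho$.}

Let $a=r-s$, and let $x$ list the squared singular values of $\sqrt bZ$, at first assumed distinct. Below, $\propto$ hides a nonzero real constant that does not depend on $Z$. Lemma~\ref{lem:unitary} and Andr\'eief's identity give
\begin{equation}\label{eq:det}
\frac{\kappa_s(Z)}{\varphi(Z)}\propto\int\Psi_a(x,t)\mathcal V(t)^2\prod_jt_j^ag(t_j)\,dt\propto\frac1{\mathcal V(x)}\det\Big[\int_0^1t^lg(t)\,t^a\psi_a(x_it)\,dt\Big]_{l,i}.
\end{equation}
From the series, $\frac d{dt}\big(t^{a+1}\psi_{a+1}(x_it)\big)=t^a\psi_a(x_it)$. Integrate each entry by parts $k$ times. The boundary terms vanish at $0$ because of the powers of $t$, and at $1$ because $\beta\ge k$. The entry becomes $\int_0^1f_l(t)\,t^{a+k}\psi_{a+k}(x_it)\,dt$. Now apply Andr\'eief's identity and Lemma~\ref{lem:unitary}(ii) in reverse:
\[
\frac{\kappa_s(Z)}{\varphi(Z)}\propto\int_{0<t_1<\dots<t_s<1}\Psi_{a+k}(x,t)\,\det[f_l(t_j)]\,\mathcal V(t)\prod_jt_j^{a+k}\,dt .
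\]
By continuity this holds for all $Z$. If $\norm Z\le\rho$, then $x_i\le b\rho^2\le k^2/4$. By \eqref{eq:Psi} and Claim 2, the integrand then has a fixed nonzero sign. Since $\kappa_s(0)>0$, the claim follows.

\medskip
\textbf{Claim 4.} \emph{Let $\alpha_s=\int|\kappa_s|$, $\alpha_0=1$ and $\epsilon=(100/\theta)^re^{-\rho^2/8}$. Then $\int_{\norm Z>\rho}|\kappa_s|\le\epsilon\alpha_{s-1}$.}

Split off the first columns, $Z=[z\ \ Z']$ and $O=[\xi\ \ O'']$. Condition on the first column of the Haar matrix. The other columns form a uniform orthonormal basis of its orthogonal complement, and their top $r$ rows have Gram matrix $I-\xi\xi^*$. By polar decomposition, $O''$ has the conditional law of $LO'$, where $L=(I-\xi\xi^*)^{1/2}$ and $O'$ is the corner that defines $\kappa_{s-1}$. Therefore
\[
\kappa_s(Z)=\varphi(z)\,\E_\xi\Big[e^{b\norm\xi^2-\ii\sqrt b\ip z\xi}\,\kappa^L(Z')\Big],\qquad\kappa^L(Z')=\varphi(Z')\,\E_{O'}e^{b\norm{LO'}_F^2-\ii\sqrt b\ip{Z'}{LO'}},
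\]
with $\kappa^L=1$ if $s=1$. As in \eqref{eq:kappahat}, the Fourier transform of $\kappa^L$ is $\hat\kappa_{s-1}(L\Omega)\,e^{-\tr\Omega^*(I-L^2)\Omega}$. So $\kappa^L$ is the image of $\kappa_{s-1}$ under $Z'\mapsto LZ'$, convolved with a Gaussian probability measure. Hence $\int|\kappa^L|\le\alpha_{s-1}$, and
\[
\int_{\norm z>\rho/2}|\kappa_s|\le\alpha_{s-1}\,\E e^{b\norm\xi^2}\int_{\norm z>\rho/2}\varphi(z)\,dz .
\]

The last integral is at most $2^re^{-\rho^2/8}$, by Markov's inequality applied to $e^{\norm z^2/2}$. Next, $\norm\xi^2$ is $\mathrm{Beta}(r,\nu_s-r)$, so its $j$-th moment is at most $r(r+1)\cdots(r+j-1)/\nu_s^j$. Since $\nu_s\ge(1-\theta/2)\nu$, this gives
\[
\E e^{b\norm\xi^2}\le(1-b/\nu_s)^{-r}\le(2/\theta)^r .
\]
Finally, the unit sphere of $\Cx^s$ has a $\frac12$-net of at most $25^s$ points. If $\norm Z>\rho$, then $\norm{Zv}>\rho/2$ for some $v$ in the net. By right invariance, each $v$ contributes as much as the first coordinate vector. Summing over the net proves the claim.

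\medskip
\textbf{Conclusion.} Since $r\le\theta^6\nu$, for small $\theta$ we have $\epsilon\le e^{-\rho^2/16}\le1/4$. Claims 3 and 4, together with $\int\kappa_s=1$, give $\alpha_s\le1+2\epsilon\alpha_{s-1}$. By induction, $\alpha_s\le2$ for all $s$. Thus $\int_{\norm Z>\rho}|\kappa|\le2\epsilon$, and the normalizing constant of $\mu$ differs from one by at most $2\epsilon$. It follows that $\int|\mu-\kappa|\le4\epsilon\le e^{-c\theta^4\nu}$. \qed

\subsection{Sampling the shaping noise}\label{app:sample}
By invariance, $\Xi=Q\diag(\sqrt{z_1},\dots,\sqrt{z_r})Q'$ with independent Haar unitaries $Q$ and $Q'$. The Jacobian of the singular value decomposition is proportional to $\mathcal V(z)^2$. So, by \eqref{eq:det} with $s=r$, the vector $z\in[0,\rho^2]^r$ has density proportional to
\[
\det[z_i^l]\cdot\det\Big[e^{-z_i}\int_0^1t^lg(t)\psi_0(bz_it)\,dt\Big],\qquad0\le l<r,\quad1\le i\le r .
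\]
This is a biorthogonal ensemble. Its marginal densities are determinants of a kernel obtained by inverting one $r\times r$ matrix of integrals \cite{Bor}. The coordinates of $z$ can therefore be drawn one at a time from explicit one-dimensional densities.

\end{document}
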